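# Exact Neuro-adaptive Tracking of an Unknown Autonomous Leader with Prescribed Performance at Almost Every Short Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative tracking for higher-order multi-input agents on a fixed leader-rooted digraph when all measurements are sampled and delayed. The agents' drifts, their invertible input matrices and the dynamics of a bounded autonomous leader are unknown locally Lipschitz functions. Only bounds on their size and Lipschitz constants are given. The agents share a clock and exchange no messages. Once per period, each takes a fixed number of closely spaced samples of its state and its neighborhood error. A growing neural controller is shown to enforce prescribed performance with bounded inputs for every sufficiently short period. If the sample spacing and the disturbances tend to zero, and measurement errors are at most the squared spacing, then for almost every such period the full tracking error tends to zero in continuous time. The period and the delay bound stay fixed, and the leader may be chaotic. Two converse theorems show that the exceptional periods cannot be removed and that no fixed number of bounded parameters, entering in a uniformly Lipschitz way, can replace the growing network.

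## I. Introduction

Teams of vehicles used for inspection, transport or sensing must often follow a leader that few of them can observe. The others observe their neighbors, in a pattern described by a directed graph. In practice the dynamics are poorly known, and measurements arrive at a limited rate and after a delay.

Das and Lewis (2010) and Zhang and Lewis (2012) used neural networks to compensate unknown dynamics on digraphs. Hashim, El-Ferik and Lewis (2019), the starting point of this paper, combined that design with the prescribed performance method of Bechlioulis and Rovithakis (2008). They assumed known constant input matrices and left nonlinear input functions for future work. All three cooperative designs leave a residual error. Bechlioulis and Rovithakis (2017) obtained prescribed synchronization bounds with no approximator at all. This raises the question of what learning can achieve that feedback alone cannot.

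With continuous measurements, the residual can be removed by discontinuous feedback (Cao & Ren, 2012), vanishing funnels (Lee & Trenn, 2019), or an integrated sign term (Gkesoulis et al., 2026). It can also be removed by adaptation when the uncertainty is parametric. Imran et al. (2019) treated linearly parameterized agents on digraphs. Wang, Zhang and Chen (2020) treated an uncertain linear leader on digraphs, and Wang et al. (2022) a linearly parameterized nonlinear leader with undirected links among the followers. The last two works exchange observer states continuously.

For a single plant, Boffi, Tu and Slotine (2021) developed adaptive control in a reproducing kernel Hilbert space. Closest in method are Xie and Guo (2000) and Calliess (2017), who learn a Lipschitz nonlinearity while one discrete-time plant tracks a given reference. Exact tracking between samples classically uses a known internal model of the reference (Franklin & Emami-Naeini, 1986).

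The present paper proves exact synchronization to a leader that is **unknown and nonparametric, from measurements that are sampled and delayed** (Theorem 1). The leader must be bounded and autonomous. The period must be short and outside a null set, the samples in each period must draw together, and disturbances and noise must vanish as specified below. The result holds for any order, any leader-rooted digraph and unknown invertible state-dependent input matrices. No earlier result of this kind is known to the author. Theorems 2 and 3 show that the null set and the growth of the network are unavoidable.

The main difficulty is that most agents can learn the leader's dynamics only from neighbors who are themselves learning. On a graph with cycles, an agent's errors and feedback corrections return to it as training data. The design therefore records its training data while all corrections are switched off. The learning error then contracts through the graph in a weighted maximum norm.

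Several ingredients are borrowed. The network is a recursive variant of Lipschitz interpolation (Milanese & Novara, 2004; Calliess, 2017). Intermittent feedback is the act-and-wait idea of Insperger (2006). Identification by short test inputs follows Ornik et al. (2020). Weighted maximum norms are standard for asynchronous iterations (Bertsekas & Tsitsiklis, 1989).

Section II gives notation and a graph lemma. Section III formulates the problem. Section IV presents the network, the controller and the main theorem. Section V proves the two converses, and Section VI concludes.

## II. Preliminaries

### A. Mathematical Identities

The maximum norm of a vector and the induced matrix norm are written $|\cdot|$. Distances and Lipschitz constants refer to this norm. The standard basis of $\mathbb R^P$ is $\iota_1,\dots,\iota_P$, and $\iota_0=0$. For an $N\times N$ matrix $A$ and $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^P$, the product $Az$ means $(A\otimes I_P)z$.

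### B. Basic graph theory

Agent $i$ observes agent $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and observes the leader with weight $b_i\ge0$. The graph is *leader-rooted*: every agent can be reached from the leader by a directed path. Each agent divides by its own total weight, so that $\sum_j a_{ij}+b_i=1$. Put $A=[a_{ij}]$ and $H=I-A$.

**Lemma 1.** *The matrix $H$ is invertible, and $q=H^{-1}\mathbf 1$ has entries $q_i\ge1$. Let $\mu=1/\max_i q_i$ and $\|z\|=\max_i|z_i|/q_i$. Then, for $0\le\theta\le1$,*

$$|(Az)_i|\le(q_i-1)\|z\|,\qquad \|(I-\theta H)z\|\le(1-\theta\mu)\|z\|. \tag{1}$$

**Proof.** By reachability, every row sum of $A^N$ is less than one. Hence $H^{-1}=\sum_{k\ge0}A^k$ and $q\ge\mathbf 1$. The first inequality follows from $Aq=q-\mathbf 1$, and the second from $I-\theta H=(1-\theta)I+\theta A$. ∎

## III. Problem Formulation in Prescribed Performance

Let $n,P\ge1$. The agents $i=1,\dots,N$ and the leader obey

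$$x_i^{(n)}=f_i(X_i)+G_i(X_i)u_i+d_i(t),\qquad x_0^{(n)}=f_0(X_0), \tag{2}$$

where $x_i,u_i\in\mathbb R^P$ and $X_i=(x_i,\dot x_i,\dots,x_i^{(n-1)})$.

**Assumption 1.** The functions $f_0,f_i,G_i$ are locally Lipschitz, and $G_i(X)$ is invertible for every $X$. The disturbances $d_i$ are bounded and Lipschitz. The leader's trajectory is bounded on $[0,\infty)$.

No sign or definiteness condition is placed on $G_i$. With $\delta_i=x_i-x_0$, the neighborhood error is

$$e_i=\sum_j a_{ij}(x_i-x_j)+b_i(x_i-x_0)=(H\delta)_i. \tag{3}$$

### A. Prescribed Performance

Each component of $e_i$ must satisfy

$$-\underline\rho_i^{\,p}(t)<e_i^p(t)<\overline\rho_i^{\,p}(t),\qquad t\ge0. \tag{4}$$

The bounds are continuous, have positive infima, and satisfy (4) at $t=0$. They include the usual exponential performance functions with a positive overshoot allowance.

From its initial errors, assumed known exactly, agent $i$ chooses a *profile* $\pi_i\in C^n([0,\infty);\mathbb R^P)$. The profile vanishes after some time $T_\pi$, satisfies (4) with a uniform positive margin, and has $\pi_i^{(j)}(0)=e_i^{(j)}(0)$ for $j<n$. One such choice is the initial Taylor polynomial times a smooth cutoff with values in $[0,1]$, equal to one near zero and of sufficiently short support.

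### B. Sampled Measurements

The agents share a period $h>0$ and the instants

$$t_k=kh,\qquad t_{k,p}=t_k+p\eta_k\quad(p=0,\dots,P+1),\qquad 0<\eta_k\le\frac{h}{4(P+1)}. \tag{5}$$

Agent $i$ samples $X_i$ at these $P+2$ instants and samples $(e_i,\dots,e_i^{(n-1)})$ at the first two. Each sample may have an error of size at most $\eta_k^2$ and a delay of at most $h/4$. All samples of period $k$ are therefore available at time $t_k+h/2$. Nothing else is measured or transmitted.

**Definition 1.** Let $\Omega$ be the set of limit points of $X_0(t)$ as $t\to\infty$. Let $\Omega_h\subset\Omega$ be the set of limit points of the sequence $X_0(t_k)$, and put

$$\kappa_h=\max_{X\in\Omega}\operatorname{dist}(X,\Omega_h).$$

The period $h$ is *nonresonant* if $\kappa_h=0$, and *resonant* otherwise.

For multiples $T\le S$ of $h$, define

$$\kappa(T,S)=\sup_{t\ge S}\ \min_{T\le t_k\le S}|X_0(t)-X_0(t_k)|. \tag{6}$$

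**Lemma 2.** *Under Assumption 1, $\limsup_{S\to\infty}\kappa(T,S)\le\kappa_h$ for every $T$. For each leader trajectory, Lebesgue-almost every $h>0$ is nonresonant.*

**Proof.** Boundedness gives $\operatorname{dist}(X_0(t),\Omega)\to0$. For any $\epsilon>0$, the compact set $\Omega_h$ is covered by finitely many balls of radius $\epsilon$ centered at points $X_0(t_k)$ with $t_k\ge T$. This proves the first claim.

For the second, fix $X\in\Omega$ and choose times $\tau_m$ with $\tau_{m+1}-\tau_m\ge1$ and $X_0(\tau_m)\to X$. Weyl's metric theorem states that, for any real sequence with such gaps, $(\omega\tau_m)$ is uniformly distributed modulo one for almost every $\omega$ (Kuipers & Niederreiter, 1974, Ch. 1, §4). Take $\omega=1/h$. For almost every $h$, a subsequence satisfies $\operatorname{dist}(\tau_m,h\mathbb Z)\to0$. Since $\dot X_0$ is bounded, $X\in\Omega_h$. Apply this to a countable dense subset of $\Omega$ and use that $\Omega_h$ is closed. ∎

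## IV. Neural Approximation and Distributed Control in Prescribed Performance

### A. Neural Approximations

Fix $R,\Lambda>0$. A scalar network starts from $\mathcal N_{-1}=0$. At step $k$ it receives a center $c_k\in\mathbb R^{nP}$ and a label $y_k$. Let $\bar y_k$ be the projection of $y_k$ onto $[-R,R]$. The update is

$$\mathcal N_k(X)=\min\Big\{\bar y_k+\Lambda|X-c_k|,\ \max\big\{\bar y_k-\Lambda|X-c_k|,\ \mathcal N_{k-1}(X)\big\}\Big\}. \tag{7}$$

Thus $\mathcal N_{k-1}(X)$ is projected onto the interval $I_k(X)$ with center $\bar y_k$ and radius $\Lambda|X-c_k|$. Each update appends a fixed-size block of rectified linear units. Vector and matrix networks are updated entry by entry.

The next lemma shows that wrong early labels do no lasting harm.

**Lemma 3.** *Every $\mathcal N_k$ is $\Lambda$-Lipschitz and bounded by $R$. Let $U:\mathcal O\to[-R,R]$ be $\Lambda$-Lipschitz on a set $\mathcal O\subset\mathbb R^{nP}$. Suppose that points $c_k'\in\mathcal O$ satisfy*

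$$|y_k-U(c_k')|+\Lambda|c_k-c_k'|\le\ell,\qquad k_1\le k\le k_2.$$

*Then, whatever the earlier data were,*

$$|\mathcal N_{k_2}(X)-U(X)|\le\ell+2\Lambda\min_{k_1\le k\le k_2}|X-c_k'|,\qquad X\in\mathcal O. \tag{8}$$

**Proof.** Minima and maxima preserve the Lipschitz bound. The value $\mathcal N_k(X)$ lies between $\mathcal N_{k-1}(X)$ and $\bar y_k$, so it is bounded by $R$.

Let $k_1\le k\le k_2$. Clipping does not increase the label error, so

$$|\bar y_k-U(X)|\le|y_k-U(c_k')|+\Lambda|X-c_k'|.$$

The triangle inequality then gives

$$\operatorname{dist}(U(X),I_k(X))\le\ell,\qquad |\mathcal N_k(X)-U(X)|\le\ell+2\Lambda|X-c_k'|.$$

The projection $\Pi$ onto an interval $I$ satisfies $|\Pi v-u|\le\max\{|v-u|,\operatorname{dist}(u,I)\}$ for all real $u,v$. Hence

$$|\mathcal N_k(X)-U(X)|\le\max\{|\mathcal N_{k-1}(X)-U(X)|,\ell\}.$$

Start at an index attaining the minimum in (8) and iterate up to $k_2$. ∎

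### B. Neuro-Adaptive Control Design of Distributed Agents

Let $\mathcal O$ be the closure of the leader's trajectory.

**Assumption 2.** On $\mathcal O$, every entry of $f_0$, $f_i$ and $G_i^{-1}$ is bounded by $R$ and is $\Lambda$-Lipschitz.

Under Assumption 1 this holds for all sufficiently large $R$ and $\Lambda$.

For a sampled signal $y$, let $D_{k,p}y$ be the measured value of

$$\frac{y^{(n-1)}(t_{k,p+1})-y^{(n-1)}(t_{k,p})}{\eta_k}.$$

Let $c_i^k$ be the measured value of $X_i(t_k)$, and $E_i^k$ that of $(\tfrac{d}{dt}+1)^{n-1}(e_i-\pi_i)$ at $t_k$. At time $t_k+h/2$, agent $i$ forms

$$\hat G_i^k=\big[D_{k,1}x_i-D_{k,0}x_i,\ \dots,\ D_{k,P}x_i-D_{k,0}x_i\big],\qquad K_i^k=(\hat G_i^k)^{-1}, \tag{9}$$

with $K_i^k=0$ if the inverse does not exist. It then updates three networks by (7), all with center $c_i^k$:

| Network | Target | Label |
|---|---|---|
| $\hat f_{0,i}^k$ | $f_0$ | $D_{k,0}x_i-D_{k,0}e_i$ |
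| $\hat f_i^k$ | $f_i$ | $D_{k,0}x_i-\hat G_i^k\nu_i(t_k)$ |
| $\hat M_i^k$ | $G_i^{-1}$ | $K_i^k$ |

The feedforward input $\nu_i$ is zero on $[0,h/2)$. On $[t_k+h/2,\,t_{k+1}+h/2)$ it is generated by a predictor with state $\Xi=(\xi,\dots,\xi^{(n-1)})$:

$$\xi^{(n)}=\hat f_{0,i}^k(\Xi),\quad \Xi(t_k)=c_i^k,\qquad \nu_i=\hat M_i^k(\Xi)\big(\hat f_{0,i}^k(\Xi)-\hat f_i^k(\Xi)\big). \tag{10}$$

The control signal is $u_i=\nu_i+v_i$, where

$$v_i(t)=\begin{cases}\iota_p,& t\in[t_{k,p},t_{k,p+1}),\ 1\le p\le P,\\[2pt] -\dfrac2hK_i^kE_i^k,& t\in[t_k+h/2,\,t_{k+1}),\\[4pt] 0,&\text{otherwise.}\end{cases} \tag{11}$$

In particular, every $v_i$ vanishes on $[t_k,t_{k,1})$, where the label for $f_0$ is recorded.

**Theorem 1.** *Let the graph be leader-rooted and let Assumptions 1 and 2 hold. Fix the initial states, the bounds (4) and the profiles. There are $h^*>0$ and $C<\infty$ such that the following holds for every $h\le h^*$ and all spacings, delays and measurement errors allowed in Section III-B.*

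1. *The closed-loop solution exists on $[0,\infty)$ and satisfies (4). Moreover, $|e_i-\pi_i|\le Ch$ and $|X_i|,|u_i|\le C$.*

2. *With $\bar\eta=\limsup_k\eta_k$ and $\bar d=\limsup_t\max_i|d_i(t)|$,*
$$\limsup_{t\to\infty}|X_i(t)-X_0(t)|\le C(\bar\eta+h\bar d+h\kappa_h). \tag{12}$$

3. *Suppose $\eta_k\to0$ and all $d_i(t)\to0$. For every nonresonant $h\le h^*$, and hence for almost every $h\le h^*$,*
$$X_i(t)-X_0(t)\to0\quad\text{as }t\to\infty.$$
*The three networks of each agent also converge uniformly on $\Omega$ to their targets.*

4. *Suppose that, for some $\gamma>0$, $\eta_k=O(k^{-\gamma})$, all $d_i(t)=O(t^{-\gamma})$, and $\kappa(T,S)=O((S-T)^{-\gamma}+T^{-\gamma})$ for $0<T<S$. Then $X_i(t)-X_0(t)=O(t^{-\gamma})$.*

**Proof.** Take $h\le1$. In Steps 1–4, the constants $C$ and those implied by $O(\cdot)$ are independent of $h$, $k$, $T$, $S$, the spacings and the measurement errors. The threshold $h^*$ is reduced finitely many times.

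Define

$$z=\delta-H^{-1}\pi,\qquad Z=(z,\dots,z^{(n-1)}),\qquad s=(\tfrac{d}{dt}+1)^{n-1}z.$$

Then $Z(0)=0$ and $E_i^k=(Hs(t_k))_i+O(\eta_k^2)$. The filter defining $s$ has all its roots at $-1$. Therefore, for $t\ge T\ge0$,

$$|Z(t)|\le Ce^{-(t-T)/2}|Z(T)|+C\|s(t)\|+C\int_T^te^{-(t-\tau)/2}\|s(\tau)\|\,d\tau. \tag{13}$$

Introduce the feedforward mismatch

$$w_i=f_i(X_i)+G_i(X_i)\nu_i+d_i-f_0(X_0). \tag{14}$$

By (2),

$$\delta_i^{(n)}=w_i+G_i(X_i)v_i,\qquad \dot s_i=r_i+G_i(X_i)v_i, \tag{15}$$

where

$$r=w-H^{-1}\pi^{(n)}+\sum_{j=0}^{n-2}\binom{n-1}{j}z^{(j+1)}.$$

*Step 1: prescribed performance.* Let $T^*$ be the supremum of the times up to which the solution exists and $\|s\|\le\sqrt h$. For small $h$, (13) gives $|Z|\le1$ on $[0,T^*)$. All states then lie in a closed ball that contains $\mathcal O$ and is independent of $h$. On this ball, $f_i$, $G_i$ and $G_i^{-1}$ are bounded and Lipschitz. The rest of this step concerns times before $T^*$.

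By Lemma 3 and (10), $\nu_i$ is bounded by $C$ and is $C$-Lipschitz in time between consecutive updates. Hence $|w|,|r|\le C$. No update or correction occurs during $[t_k,t_{k,P+1}]$, so $X_i$, $\nu_i$ and $d_i$ vary there by $O(\eta_k)$. Averaging (2) gives, for $0\le p\le P$,

$$D_{k,p}x_i=f_i(X_i(t_k))+G_i(X_i(t_k))\big(\nu_i(t_k)+\iota_p\big)+d_i(t_k)+O(\eta_k). \tag{16}$$

The remainder includes the measurement errors, which contribute at most $2\eta_k$. Thus, for small $h$,

$$\hat G_i^k=G_i(X_i(t_k))+O(\eta_k),\qquad K_i^k=G_i(X_i(t_k))^{-1}+O(\eta_k). \tag{17}$$

Since $|E_i^k|\le C\sqrt h$, the state $X_i$ moves by $O(\sqrt h)$ during period $k$. So $G_i(X_i(t))K_i^k=I+O(\sqrt h)$ while the correction acts.

Let $\bar r_k$ be the supremum of $|r|$ over period $k$. Integrating (15), for $t\in[t_k,t_{k+1}]$,

$$s(t)=(I-\theta(t)H)s(t_k)+O\big(\sqrt h\,\|s(t_k)\|+\eta_k+h\bar r_k\big),$$

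where $\theta(t)=\max\{0,\,2(t-t_k)/h-1\}$. By Lemma 1, for small $h$,

$$\begin{aligned}\|s(t_{k+1})\|&\le(1-\mu/2)\|s(t_k)\|+C(\eta_k+h\bar r_k),\\ \|s(t)\|&\le2\|s(t_k)\|+C(\eta_k+h\bar r_k).\end{aligned} \tag{18}$$

As $s(0)=0$, $\eta_k\le h$ and $\bar r_k\le C$, it follows that $\|s\|\le Ch$ on $[0,T^*)$. Once $Ch<\sqrt h$, continuity of $s$ and boundedness of the state force $T^*=\infty$.

Now (13) gives $|e-\pi|=|Hz|\le Ch$. This implies (4) when $Ch$ is below the margin of the profiles. Also $|E_i^k|\le Ch$, so $|u_i|\le C$. This proves claim 1.

*Step 2: the learning error contracts through the graph.* Define the finite, nonincreasing functions

$$\begin{aligned}\alpha(T)&=\sup_{t\ge T}\max_i|X_i(t)-X_0(t)|,&\beta(T)&=\sup_{t\ge T}\|w(t)\|,\\ \eta(T)&=\sup_{t_k\ge T}\eta_k,&d(T)&=\sup_{t\ge T}\max_i|d_i(t)|.\end{aligned}$$

Fix multiples $T,S$ of $h$ with $S\ge T\ge T_\pi$, and put

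$$\varepsilon=\alpha(T)+\eta(T)+d(T)+\kappa(T,S).$$

For $t_k\ge T$, take $c_k'=X_0(t_k)$. Then $|c_i^k-c_k'|\le\varepsilon$. By (16) and (17), the labels for $f_i$ and $G_i^{-1}$ differ from their targets at $c_k'$ by at most $C\varepsilon$.

For the remaining label, (3) gives $x_i-e_i=x_0+(A\delta)_i$. On $[t_k,t_{k,1})$ every $v_j$ is zero, so $\delta^{(n)}=w$ there. Consequently

$$D_{k,0}x_i-D_{k,0}e_i=f_0(c_k')+\frac1{\eta_k}\int_{t_k}^{t_{k,1}}(Aw)_i\,dt+O(\eta_k).$$

By Lemma 1, the error of this label is at most $(q_i-1)\beta(T)+C\eta(T)$.

Apply Lemma 3 to each entry, with $k_1=T/h$ and $k_2=k$. For all $t_k\ge S$ and $t\ge S$,

$$\begin{aligned}|(\hat f_{0,i}^k-f_0)(X_0(t))|&\le(q_i-1)\beta(T)+C\varepsilon,\\ |(\hat f_i^k-f_i)(X_0(t))|+|(\hat M_i^k-G_i^{-1})(X_0(t))|&\le C\varepsilon.\end{aligned} \tag{19}$$

Now let $t\ge S+h$. The networks in use at time $t$ have an index $k$ with $t_k\ge S$ and $0\le t-t_k\le3h/2$. The predictor's vector field is $\max\{1,\Lambda\}$-Lipschitz. Along $X_0$, it differs from the leader's vector field by at most the first bound in (19). Gronwall's inequality gives

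$$|\Xi(t)-X_0(t)|\le C\varepsilon+Ch\beta(T).$$

Substitute (10) into (14), and replace $X_i(t)$ and $\Xi(t)$ by $X_0(t)$. Then use (19) to replace $\hat M_i^k$ by $G_i^{-1}$ and $\hat f_i^k$ by $f_i$. All factors are bounded and Lipschitz, so

$$w_i(t)=(\hat f_{0,i}^k-f_0)(X_0(t))+O\big(\varepsilon+h\beta(T)\big).$$

Use (19) once more and divide by $q_i$. This gives

$$\beta(S+h)\le(1-\mu+C_1h)\beta(T)+C_1\varepsilon. \tag{20}$$

*Step 3: the tracking error depends weakly on the mismatch.* For $t\ge T\ge T_\pi$, the profiles vanish. Hence $|Z(t)|=\max_i|X_i(t)-X_0(t)|$ and $|r|\le C(\alpha(T)+\beta(T))$. Iterating (18), and using $h\le1$,

$$\|s(t)\|\le Ce^{-\mu(t-T)/2}\alpha(T)+Ch\big(\alpha(T)+\beta(T)\big)+C\eta(T).$$

Substitution into (13) yields

$$\alpha(S)\le C_1e^{-\mu(S-T)/4}\alpha(T)+C_1h\big(\alpha(T)+\beta(T)\big)+C_1\eta(T). \tag{21}$$

Here $C_1\ge1$ is chosen large enough for both (20) and (21).

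*Step 4: closing the loop.* Put $V=\beta+4C_1\alpha$. Choose $h^*$ and $\tau_0$ so that

$$(C_1+4C_1^2)h^*\le\mu/2,\qquad 4C_1\big(h^*+e^{-\mu\tau_0/4}\big)\le1.$$

Suppose $S-T\ge\tau_0$, and add $4C_1$ times (21) to (20). The coefficient of $\beta(T)$ is at most $1-\mu/2$. That of $\alpha(T)$ is at most $2C_1\le4C_1(1-\mu/2)$. Since $\alpha(S+h)\le\alpha(S)$,

$$V(S+h)\le(1-\mu/2)V(T)+C\big(\eta(T)+d(T)+\kappa(T,S)\big). \tag{22}$$

Let $S\to\infty$ and then $T\to\infty$. Lemma 2 gives $V(\infty)\le C(\bar\eta+\bar d+\kappa_h)$. The same limits in (21) give $\alpha(\infty)\le ChV(\infty)+C\bar\eta$. This proves claim 2.

Under the hypotheses of claim 3, $V(\infty)=0$. Thus the tracking errors tend to zero, as do the label and center errors of Step 2. Every tail of the sequence $c_k'$ has $\Omega$ in its closure. Lemma 3 and compactness of $\Omega$ then give uniform convergence of the networks. This proves claim 3.

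*Step 5: the rate.* Choose $\epsilon>0$ with $(1+2\epsilon)^\gamma(1-\mu/2)<1$. Starting from a large multiple $T_0$ of $h$, let $S_j$ be the first multiple of $h$ not below $(1+\epsilon)T_j$, and put $T_{j+1}=S_j+h$. Then $S_j-T_j\ge\tau_0$ and $T_{j+1}\le(1+2\epsilon)T_j$. By (22),

$$T_{j+1}^\gamma V(T_{j+1})\le(1+2\epsilon)^\gamma(1-\mu/2)\,T_j^\gamma V(T_j)+C',$$

with $C'$ independent of $j$. So $T_j^\gamma V(T_j)$ is bounded. Since $V$ is nonincreasing, claim 4 follows. ∎

**Remark 1.** The result is semiglobal. The threshold $h^*$ depends on the graph, the dimensions, $R$, $\Lambda$, the profiles and their margin. It also depends on the ball of Step 1 and on the bounds and Lipschitz constants used there. The input bound does not grow as $h$ decreases.

**Remark 2.** Difference quotients amplify noise. For persistent noise of size $\varsigma$, one can take $\eta_k=\sqrt\varsigma$, provided (5) holds. With $\bar d=\kappa_h=0$, estimate (12) then gives a residual of order $\sqrt\varsigma$.

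**Remark 3.** Suppose the leader is periodic and the ratio of $h$ to its period is badly approximable, for example a quadratic irrational. Any $m$ consecutive multiples of such a ratio are $O(1/m)$-dense modulo one. With $\eta_k=O(1/k)$ and $d_i=0$, claim 4 gives a tracking error of order $1/t$.

In each period, agent $i$ carries out the following steps.

1. Apply only $\nu_i$ on $[t_k,t_{k,1})$, then add the $P$ test inputs, sampling as in (5).
2. Wait until $t_k+h/2$, and compute $E_i^k$ and (9).
3. Update the three networks by (7).
4. Restart the predictor (10) and apply the correction in (11).

## V. Limits of Exact Synchronization

**Problem 1: resonant periods.** The first converse shows that nonresonance cannot be dropped near any smooth leader for which it fails.

**Theorem 2.** *Let $f_0$ be $C^\infty$ with a bounded trajectory $X_0$. Let $\eta_k\to0$ and let $h$ be resonant. Then there are $C^\infty$ functions $\tilde f_0$, arbitrarily close to $f_0$ in any $C^r$ norm, with bounded trajectories $\tilde X_0$ such that*

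$$\tilde X_0(t_{k,p})=X_0(t_{k,p})\ \text{ for all }k,p,\qquad \limsup_{t\to\infty}|\tilde x_0(t)-x_0(t)|>0.$$

*Hence no deterministic controller that observes the leader only at these instants can synchronize to both leaders, even if it is centralized and knows the agents' dynamics.*

**Proof.** Take a closed ball centered in $\Omega\setminus\Omega_h$ and disjoint from $\Omega_h$. Since $\eta_k\to0$, it contains only finitely many points $X_0(t_{k,p})$. The limit set $\Omega$ is connected and has more than one point, so it has no isolated points. Thus some $X^*\in\Omega$ has an open ball $B$ around it containing none of the points $X_0(t_{k,p})$.

Choose a smooth $\psi:\mathbb R^{nP}\to\mathbb R^P$, compactly supported in $B$, with $\psi(X^*)\ne0$. Let $\mathcal L$ denote differentiation along the leader's vector field. For small $\epsilon>0$,

$$\Psi=\mathrm{id}+\epsilon(\psi,\mathcal L\psi,\dots,\mathcal L^{n-1}\psi)$$

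is a diffeomorphism equal to the identity outside $B$. The signal $\tilde x_0=x_0+\epsilon\psi(X_0)$ has state $\tilde X_0=\Psi(X_0)$. It solves the leader equation with

$$\tilde f_0=(f_0+\epsilon\mathcal L^n\psi)\circ\Psi^{-1}.$$

The difference $\tilde f_0-f_0$ vanishes outside $B$ and tends to zero in every $C^r$ norm as $\epsilon\to0$. The two leaders agree at all sampling instants, so the agents move identically under both. Yet $\limsup_t|\tilde x_0-x_0|\ge\epsilon|\psi(X^*)|>0$. ∎

Arbitrary time dependence in $f_0$ must be excluded for a similar reason. It would allow the same small bump to be added to $x_0$ between the samples of every period.

**Problem 2: controllers of fixed size.** Consider one agent that observes the leader directly:

$$\ddot x_1=\sum_{j=0}^m\theta_jx_1^j+u_1,\qquad x_0(t)=\sin t. \tag{23}$$

Suppose its input in each period is described by $m$ numbers:

$$u_1(t_k+\cdot)=\mathcal U_k(\zeta_k),\qquad \zeta_k\in\mathbb R^m. \tag{24}$$

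The fixed maps $\mathcal U_k:\mathbb R^m\to L^1[0,h]$ are Lipschitz on bounded sets, uniformly in $k$. The numbers $\zeta_k$ may be computed in any way, even with knowledge of $\theta$. This class includes every bounded zero-order-hold input. It also includes fixed-size Lipschitz networks with bounded weights driven by a Lipschitz predictor. A related obstruction for finite-dimensional continuous-time regulators is due to Bin, Astolfi and Marconi (2023).

**Theorem 3.** *For every $h>0$, the set of $\theta\in\mathbb R^{m+1}$ for which some bounded sequence $(\zeta_k)$ in (24) gives $X_1-X_0\to0$ in (23) has Lebesgue measure zero.*

**Proof.** For $\tau\in[0,h]$, define

$$\begin{aligned}(\mathcal T_k\theta)(\tau)&=\int_0^\tau\sum_j\theta_j\sin^j(t_k+\sigma)\,d\sigma,\\ \mathcal V_k(\zeta)(\tau)&=-\int_0^\tau\big(\mathcal U_k(\zeta)(\sigma)+\sin(t_k+\sigma)\big)\,d\sigma.\end{aligned}$$

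Integrating (23) shows that synchronization implies $\|\mathcal T_k\theta-\mathcal V_k(\zeta_k)\|_\infty\to0$. A nonzero polynomial in $\sin t$ cannot vanish on an interval. Compactness of the set of phases and of the unit sphere therefore gives $\|\mathcal T_k\theta\|_\infty\ge c|\theta|$, with $c>0$ independent of $k$.

Fix an integer $r\ge1$ and $\epsilon\in(0,1)$. Let $\Theta_k$ be the open set of $\theta$ for which $\|\mathcal T_k\theta-\mathcal V_k(\zeta)\|_\infty<\epsilon$ for some $|\zeta|\le r$. Cover the ball $|\zeta|\le r$ by $O(\epsilon^{-m})$ sets of diameter $\epsilon$. Two values of $\theta$ associated with the same set differ by $O(\epsilon)$. Hence $\Theta_k$ has measure $O(\epsilon^{-m}\epsilon^{m+1})=O(\epsilon)$, uniformly in $k$.

Any $\theta$ that admits synchronization with $\sup_k|\zeta_k|\le r$ lies in $\liminf_k\Theta_k$. By Fatou's lemma, this set has measure $O(\epsilon)$. Let $\epsilon\to0$ and take the union over $r$. ∎

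For every $\theta$, the system (23) satisfies Assumptions 1 and 2 with suitable $R$ and $\Lambda$. Theorem 1 therefore synchronizes it exactly at almost every short period.

## VI. Conclusion

A growing neural controller enforces prescribed performance on any fixed leader-rooted digraph from sampled and delayed measurements, provided the period is short enough. When the sample spacing, the noise and the disturbances vanish as specified, it also tracks an unknown bounded autonomous leader exactly at almost every such period. No controller of the fixed-size form (24) can do this for all agents, even with polynomial dynamics. Exact tracking at a fixed sampling period is thus a concrete benefit of learning.

The design needs a common clock and prior bounds $R$ and $\Lambda$, and its memory grows linearly with time. Unsynchronized clocks, switching graphs and the largest admissible period remain open.
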